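\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}_T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Coincidence Condition for Harmonic Control in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give an elementary proof of the coincidence condition of Blin, Riedinger, Daafouz, Grimaud and Feyel, which decides whether a harmonic signal is the sliding Fourier decomposition of a locally square integrable time signal. The original proof differentiates a family of Fourier series as a distribution, identifies a Dirac comb and patches overlapping windows together. Here, the time signal is defined on one window and continued by a difference equation. Its phasors are the prescribed ones because they have the same derivatives and the same initial values. We also give a short proof of the equivalence between the Carath\'eodory solutions on the real line of a differential equation and the solutions of its harmonic model that satisfy the coincidence condition, under the original integrability assumption. As in the original proofs, regularity of harmonic signals is understood phasor by phasor. We show that this reading is forced: the corresponding statements in norm hold only for periodic signals.
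\end{abstract}

\begin{IEEEkeywords}
Sliding Fourier decomposition, dynamic phasors, coincidence condition, harmonic modeling, method of steps
\end{IEEEkeywords}

\section{Introduction}

Harmonic methods describe a signal by its Fourier coefficients on a moving window, called phasors. They are common in power electronics, under names such as generalized averaging \cite{Sanders} and harmonic state space \cite{Wereley}, because they turn periodic dynamics into time invariant dynamics. A control designed on such a model is an infinite family of functions of time. It can be implemented only if these functions are the phasors of one time signal.

Blin, Riedinger, Daafouz, Grimaud and Feyel \cite{Blin} determined when this happens. Their coincidence condition \cite[Theorem~3]{Blin} requires the derivative of the $k$-th phasor to be the derivative of the mean value multiplied by $e^{-j\omega kt}$. They used it to prove that a differential equation is equivalent to its harmonic model \cite[Theorem~4]{Blin}. Later work on harmonic Lyapunov and Riccati equations \cite{Riedinger} quotes both results, and the variable frequency coincidence condition of \cite{Grosso} is reduced to the original one by a change of time. We know of no proof that differs from the one in \cite{Blin}.

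The difficult direction is sufficiency. In \cite{Blin}, a Fourier series is summed on every window, which gives a function of two variables. Its derivative with respect to the position of the window is computed as a distribution and expressed by a Dirac comb. This distribution is restricted to a strip on which it vanishes, and the signal is assembled from the values of the series along lines in the strip.

Our purpose is to remove these steps. We sum a Fourier series on one window and continue it by the rule $x(t)=x(t-T)+T\dot X_0(t)$. The windows used in this construction are disjoint, so no compatibility has to be checked. The rule itself is known. It appears in \cite[Remark~1 and proof of Proposition~1]{Blin} as a property of a signal that is already available. In discrete time it is the zero frequency case of the sliding DFT update \cite{Unser}, \cite{Jacobsen}, and recursive inverses of that transform are given in \cite{Albrecht}. Solving such an equation one interval at a time is the classical method of steps \cite{Bellman}. Our contribution is to take the rule as the definition of the signal, after which existence follows from the fundamental theorem of calculus.

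Section~II fixes the setting and states the textbook facts on Fourier series that we need. Section~III proves the coincidence condition, and then discusses inversion and the meaning of absolute continuity. Section~IV treats the harmonic model of a Carath\'eodory system. No result of \cite{Blin} is used in any proof.

{\bf Notation:} The window length $T>0$ is arbitrary and fixed, $\omega=2\pi/T$ and $j^2=-1$. We write $I_t=(t-T,t]$ for the window ending at $t$, $|\cdot|$ for the Euclidean norm of $\C^n$, and $\ell^p$ for $\ell^p(\Z,\C^n)$. Time signals take values in $\C^n$, and $L^p_{loc}$ stands for $L^p_{loc}(\R,\C^n)$. A function on $\R$ is called absolutely continuous if it is so on every compact interval. We abbreviate ``almost everywhere'' to a.e.

\section{Preliminaries on Fourier series and sliding Fourier decomposition}

Let $I$ be an interval of length $T$. The Fourier coefficients of $u\in L^1(I)$ are
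$$c_k(u)=\frac1T\int_I u(\tau)e^{-j\omega k\tau}d\tau,\qquad k\in\Z.$$
The proof of the coincidence condition uses only the following facts about them \cite[Chapter~I]{Katznelson}.

\begin{theorem}[Classical]\label{fourier}
\begin{enumerate}
\item[(a)] (Parseval, Riesz--Fischer) The map $u\mapsto(c_k(u))_{k\in\Z}$ is a bijection from $L^2(I)$ onto $\ell^2$, and $\sum_k|c_k(u)|^2=\frac1T\int_I|u|^2$.
\item[(b)] (Uniqueness) Two functions of $L^1(I)$ with the same Fourier coefficients are equal a.e.
\end{enumerate}
In particular, a function of $L^1(I)$ whose coefficients are in $\ell^2$ belongs to $L^2(I)$.
\end{theorem}

Part (b) follows from (a) by one integration by parts, as recalled in the Appendix.

\begin{definition}
For $x\in L^1_{loc}$, the sliding Fourier decomposition $\F(x)$ is the family of phasors
$$\F(x)_k(t)=\frac1T\int_{t-T}^t x(\tau)e^{-j\omega k\tau}d\tau,\qquad k\in\Z,\ t\in\R.$$
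A \emph{representative} of $X\in L^\infty_{loc}(\R,\ell^2)$ is a signal $x\in L^2_{loc}$ such that $\F(x)=X$.
\end{definition}

Thus $\F(x)(t)$ lists the Fourier coefficients of $x$ on $I_t$. By Theorem~\ref{fourier}, $\F$ is injective on $L^1_{loc}$ and maps $L^2_{loc}$ into $L^\infty_{loc}(\R,\ell^2)$.

If $G$ is a primitive of $\frac1Tx(t)e^{-j\omega kt}$, then $\F(x)_k(t)=G(t)-G(t-T)$. Since $e^{j\omega kT}=1$, the phasors of every $x\in L^1_{loc}$ are absolutely continuous, with
\begin{equation}\label{slide}
\frac{d}{dt}\F(x)_k(t)=\frac{x(t)-x(t-T)}{T}\,e^{-j\omega kt}\quad a.e.
\end{equation}

Throughout, a harmonic signal $X=(X_k)_{k\in\Z}$ is differentiated phasor by phasor. Functions equal a.e.\ are identified, and the continuous version is chosen whenever there is one.

\section{Coincidence condition and inversion}

The following statement is \cite[Theorem~3]{Blin}.

\begin{theorem}[Coincidence Condition]\label{coincidence}
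A signal $X\in L^\infty_{loc}(\R,\ell^2)$ has a representative if and only if, for every $k\in\Z$, the phasor $X_k$ is absolutely continuous and
\begin{equation}\label{cc}
\dot X_k(t)=\dot X_0(t)e^{-j\omega kt}\quad a.e.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Necessity is contained in \eqref{slide}.

For sufficiency, choose $t_0$ such that $X(t_0+mT)\in\ell^2$ for all $m\in\Z$; almost every $t_0$ will do. On $I_{t_0}$, let $x$ be the $L^2$ function with Fourier coefficients $X(t_0)$. Extend $x$ to $\R$, one window at a time in both directions, by
\begin{equation}\label{steps}
x(t)-x(t-T)=T\dot X_0(t).
\end{equation}
As $\dot X_0\in L^1_{loc}$, we have $x\in L^1_{loc}$. By \eqref{slide}, \eqref{steps} and \eqref{cc},
$$\frac{d}{dt}\F(x)_k(t)=\dot X_0(t)e^{-j\omega kt}=\dot X_k(t)\quad a.e.$$
The absolutely continuous functions $\F(x)_k$ and $X_k$ also agree at $t_0$, so they are equal. Finally, on each window $I_{t_0+mT}$ the coefficients of $x$ are $X(t_0+mT)\in\ell^2$, so $x\in L^2_{loc}$ by Theorem~\ref{fourier}.
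\end{IEEEproof}

\begin{remark}
The local boundedness of $X$ in $\ell^2$ was not needed for sufficiency, only its square summability at the times $t_0+mT$. The agreement of Fourier series on overlapping windows, which is the main step in \cite{Blin}, is now a consequence: for every $t$, the series with coefficients $X(t)$ converges in $L^2(I_t)$ to the restriction of the same signal $x$.
\end{remark}

\begin{definition}
Following \cite{Blin}, let $H$ be the set of all $X\in L^\infty_{loc}(\R,\ell^2)$ whose phasors are absolutely continuous and satisfy \eqref{cc}.
\end{definition}

By Theorem~\ref{coincidence} and injectivity, $\F$ is a bijection from $L^2_{loc}$ onto $H$. The construction \eqref{steps} gives its inverse on all of $H$.

For more regular signals, \cite{Blin} expresses the inverse by pointwise series. These formulas are part of the result proved in Section~IV, so we include them with their original argument.

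\begin{proposition}[Pointwise inversion]\label{pointwise}
Let $x$ be continuous and of bounded variation on compact intervals, and let $X=\F(x)$. For all $t\in\R$ and $0<h<T$,
\begin{align}
x(t)&=\lim_{N\to\infty}\sum_{|k|\le N}X_k(t+h)e^{j\omega kt},\label{inv1}\\
x(t)&=\lim_{N\to\infty}\sum_{|k|\le N}X_k(t)e^{j\omega kt}+\frac T2\dot X_0(t).\label{inv2}
\end{align}
\end{proposition}

\begin{IEEEproof}
The Dirichlet--Jordan theorem \cite[Chapter~II]{Katznelson} states that the symmetric Fourier sums of a periodic function of bounded variation on a period converge at each point to the mean of its two one-sided limits. Apply it at the point $t$. For the periodic extension of $x|_{I_{t+h}}$, this mean is $x(t)$. For that of $x|_{I_t}$, it is $\frac12(x(t)+x(t-T))$. The latter equals $x(t)-\frac T2\dot X_0(t)$ by \eqref{slide}, which holds at every $t$ when $x$ is continuous.
\end{IEEEproof}

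We close this section with a point of interpretation. In \cite{Blin}, the regularity of harmonic signals is written $X\in C^a(\R,\ell^2)$ for absolute continuity and, for solutions of differential equations, $\dot X\in C^0(\R,\ell^\infty)$. The proofs there establish this regularity phasor by phasor. The next proposition, on which none of our other proofs depends, shows that it cannot be meant in norm.

\begin{proposition}[Regularity in norm]\label{norm}
Let $x\in L^2_{loc}$ and $X=\F(x)$.
\begin{enumerate}
\item $X$ is continuous for the norm of $\ell^2$. It is absolutely continuous for this norm if and only if $x$ is $T$-periodic.
\item If $x$ is continuous, then $\dot X$ is continuous for the norm of $\ell^\infty$ if and only if $x$ is $T$-periodic.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
If $x$ is $T$-periodic, then $X$ is constant, which gives both ``if'' parts. In general, put $d(t)=x(t)-x(t-T)$.

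1) Let $0\le t-s\le T$. Integrating \eqref{slide} shows that $X(t)-X(s)$ lists the Fourier coefficients on $I_t$ of the function equal to $d$ on $(s,t]$ and to zero elsewhere. Hence
$$\|X(t)-X(s)\|_{\ell^2}^2=\frac1T\int_s^t|d(\tau)|^2d\tau,$$
and $X$ is continuous in norm. If $X$ is absolutely continuous in norm, it has finite variation $V$ on any given interval $[a,b]$. For a partition $(t_i)$ of $[a,b]$ with mesh at most $T$,
\begin{align*}
\frac1T\int_a^b|d(\tau)|^2d\tau&=\sum_i\|X(t_{i+1})-X(t_i)\|_{\ell^2}^2\\
&\le V\max_i\|X(t_{i+1})-X(t_i)\|_{\ell^2}.
\end{align*}
The last bound tends to zero with the mesh, so $d=0$ a.e.

2) Fix $t$ and put $s_m=t+T/(2m)$ for $m\ge1$. Then $e^{-j\omega ms_m}=-e^{-j\omega mt}$, and \eqref{slide} with $k=m$ gives
$$\|\dot X(s_m)-\dot X(t)\|_{\ell^\infty}\ge\frac{|d(s_m)+d(t)|}{T}\longrightarrow\frac{2|d(t)|}{T}.$$
Continuity in norm at $t$ therefore forces $d(t)=0$.
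\end{IEEEproof}

For instance, the solution $x(t)=t$ of $\dot x=1$ violates both assertions in norm. Nothing is lost on the side of sufficiency: absolute continuity in norm implies that of every phasor, so Theorem~\ref{coincidence} covers either reading of the hypothesis.

\section{Harmonic modeling of Carath\'eodory systems}

Let $f:\R\times\C^n\to\C^n$ and consider
\begin{equation}\label{ode}
\dot x=f(t,x).
\end{equation}
A (Carath\'eodory) solution is an absolutely continuous function that satisfies \eqref{ode} a.e. As in \cite{Blin}, solutions are defined on all of $\R$, and we make the following assumption.

\begin{assumption}\label{as}
$f(\cdot,x(\cdot))\in L^1_{loc}$ whenever $x\in L^2_{loc}$.
\end{assumption}

Set $(\mathcal NX)_k=j\omega kX_k$. The harmonic model of \eqref{ode} is
\begin{equation}\label{hode}
\dot X=\F\big(f(\cdot,x(\cdot))\big)-\mathcal NX,\qquad x=\F^{-1}(X).
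\end{equation}
A solution of \eqref{hode} is an $X\in H$ for which every component of the equation holds a.e. The next statement is \cite[Theorem~4]{Blin}, with the continuity of $\dot X$ read as explained above.

\begin{theorem}\label{model}
Under Assumption~\ref{as}, a signal $x\in L^2_{loc}$ is equal a.e.\ to a solution of \eqref{ode} if and only if $X=\F(x)$ is a solution of \eqref{hode}. Moreover, if $x$ is a solution of \eqref{ode} with $x(0)=x_0$, then:
\begin{enumerate}
\item Formulas \eqref{inv1} and \eqref{inv2} recover $x(t)$ from $X$ at every $t$.
\item Every $X_k$ is of class $C^1$, and $\|\dot X(t)\|_{\ell^\infty}=|\dot X_0(t)|$ is a finite continuous function of $t$.
\item Every solution $\tilde X$ of \eqref{hode} with $\tilde X(0)=\F(x)(0)$ is represented by a solution $\tilde x$ of \eqref{ode} with $\tilde x(0)=x_0$. Hence uniqueness for \eqref{ode} with initial value $x_0$ implies uniqueness for \eqref{hode} with initial value $\F(x)(0)$. The converse implication can fail.
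\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $z$ be absolutely continuous and $Z=\F(z)$. Average over $I_t$ the identity
$$\frac{d}{d\tau}\big(z(\tau)e^{-j\omega k\tau}\big)=\big(\dot z(\tau)-j\omega kz(\tau)\big)e^{-j\omega k\tau}.$$
By \eqref{slide}, the left side gives $\dot Z_k(t)$. We obtain the usual differentiation rule for phasors \cite{Sanders}:
\begin{equation}\label{rule}
\dot Z=\F(\dot z)-\mathcal NZ.
\end{equation}
If $x$ solves \eqref{ode}, the choice $z=x$ yields \eqref{hode}.

Conversely, suppose that $X$ solves \eqref{hode}. As in \cite{Blin}, take for $z$ a primitive of $f(\cdot,x(\cdot))$. Subtracting \eqref{rule} from \eqref{hode} shows that $Y=\F(x-z)$ satisfies $\dot Y_k=-j\omega kY_k$ a.e. In particular $\dot Y_0=0$ a.e., so every $Y_k$ is constant by \eqref{slide}, and then $Y_k=0$ for $k\neq0$. Thus $x-z$ has the same phasors as the constant $Y_0$. By injectivity $x=z+Y_0$ a.e., and $z+Y_0$ solves \eqref{ode}.

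Item 1 follows from Proposition~\ref{pointwise}, since $x$ is absolutely continuous. Item 2 follows from \eqref{slide}, whose right side is continuous.

For item 3, the equivalence just proved shows that $\tilde X$ is represented by a solution $\tilde x$ of \eqref{ode}. The continuous functions $\tilde x$ and $x$ have the same Fourier coefficients on $I_0$. They are therefore equal on $[-T,0]$, and $\tilde x(0)=x_0$. If $x$ is the only solution with this initial value, then $\tilde x=x$ and $\tilde X=X$.

To see that the converse can fail, take $n=1$ and
$$f(t,x)=\begin{cases}-2\sqrt{|x|},&-T<t<0,\\ 0,&\text{otherwise.}\end{cases}$$
Assumption~\ref{as} holds because $|f(t,x)|\le1+|x|$. Every solution of \eqref{ode} is constant on each side of $[-T,0]$, and is thus determined by $\F(x)(0)$. So \eqref{hode} has at most one solution for each initial value. Yet \eqref{ode} has at least two solutions with $x(0)=0$: the zero function, and the function equal to $t^2$ on $[-T,0]$ and extended continuously by constants.
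\end{IEEEproof}

\section{Conclusion}

A harmonic signal that satisfies the coincidence condition is determined by its value at one instant and by the derivative of its zeroth phasor. The first prescribes a time signal on one window, and the second continues it to the whole line. This proves the characterization of \cite{Blin} with only the Riesz--Fischer theorem, the uniqueness of Fourier coefficients and the fundamental theorem of calculus. Under Assumption~\ref{as}, the equivalence between a Carath\'eodory system and its harmonic model in $H$ follows from the same identity \eqref{slide} and the product rule.

\section{Appendix}

For completeness, we recall the standard deduction of Theorem~\ref{fourier}(b) from Theorem~\ref{fourier}(a). By linearity, it suffices to consider $u\in L^1([a,a+T])$ with all coefficients equal to zero. Put $v(t)=\int_a^tu(\tau)d\tau$. Then $v(a)=0$ and $v(a+T)=Tc_0(u)=0$, so integration by parts gives
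$$0=c_k(u)=j\omega k\,c_k(v),\qquad k\in\Z.$$
The function $v$ is continuous, hence square integrable, and it has the same coefficients as the constant $c_0(v)$. By (a) it is constant, and $u=\dot v=0$ a.e.

\end{document}
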